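# Compressing Online Ensembles to $O(m+\log T)$ Words for Every $m$-Dimensional Family of Bounded Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ensembles adapt to a shifting stream of length $T$ by running about $\log T$ base learners on windows of different lengths, and so they store about $\log T$ learner states. We show that these states can share their storage whenever the losses are convex, take values in $[0,1]$, and lie in an $m$-dimensional space of functions. For every such family, we construct a deterministic learner that matches the interval regret bound of the standard ensemble up to a constant factor. It carries only $O(m\log\log(mT)+\log T)$ words of $\log T$ bits between rounds. For any fixed $\gamma>0$, a further factor $\log^\gamma(mT)$ in the regret reduces this to $O(m+\log T)$ words. The term $m$ cannot be improved in general, even for static regret. The key observation is that low regret on every interval forces the statistics of nested windows to be nested in a convex cone, so their description lengths telescope. The general construction bounds memory but not running time. We give explicit implementations for expert advice, matrix prediction, and Lipschitz strongly convex or exp-concave losses on bounded domains. In dimension $d$, the last two attain polylogarithmic interval regret with $O(d+\log T)$ and $O(d^2+\log T)$ words, respectively.

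**Keywords:** data stream; distribution shift; online ensemble; strongly adaptive regret; memory complexity

## 1 Introduction

A learner facing a shifting data stream must decide how much of its history to trust. The *online ensemble* is the standard solution [5, 10, 12, 22]. It runs base learners on windows of geometrically increasing lengths and combines them with a meta learner. This gives low regret on every time interval, for essentially any convex problem with a good static learner. It also multiplies the storage by $\log T$.

Recently, Qian et al. [17] used such an ensemble to learn representations under generalized online label shift, and identified its cost as an obstacle to deployment. They proposed dividing the parameters of one network among the base learners with disjoint masks. Their regret analysis concerns the unmasked ensemble, while the masked version is supported by experiments. Their proposal raises a general question: *can all the windows share the storage of one learner and keep their guarantees?*

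Known ways of dropping base learners do not settle it. Lu and Hazan [13] keep only $O(\log\log T)$ of them, but lose a power of the interval length in the regret. Compressing each base learner separately also fails. For strongly convex losses, a learner with small regret over $n$ rounds needs $\Omega(d\log n)$ bits (Proposition 1), and these costs sum to $\Omega(d\log^2T)$ over the windows. For exp-concave losses, the precision that a second-order learner needs also varies with the direction and with the data.

We answer the question by compressing the base learners *jointly*. For each window, consider the function that records how much more each comparator has lost than the ensemble. Low interval regret implies that, after a small shift, this function is positive and nearly increasing in the window. A long window therefore confines the statistic of a shorter window to a convex body. The shorter statistic needs only to be accurate relative to its own body. Its description costs roughly the logarithm of a volume ratio, and these logarithms telescope.

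**Contribution.** We prove three results.

- **A general compression theorem.** For every $m$-dimensional family of convex $[0,1]$-valued losses, the storage overhead drops from $\log T$ to $\log\log(mT)$ at a constant cost in regret. It drops to a constant at a cost of $\log^\gamma(mT)$. Both versions use $O(\log T)$ additional words (Theorem 1).
- **Explicit algorithms, including fast rates.** We implement the construction for four standard problems, using $O(m)$ real registers of scratch space (Theorem 2). To our knowledge, these are the first methods with polylogarithmic interval regret for general strongly convex and exp-concave losses whose storage is a constant number of learner states plus $O(\log T)$ words.
- **Optimality in general.** For strongly convex losses, $\Omega(m)$ words are necessary even for static regret $\sqrt T$ (Proposition 1).

## 2 Related Work

This section reviews the closest results and the tools we borrow.

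**Interval Regret.** With $O(\log T)$ base learners, Hazan and Seshadhri [10] obtain interval regret $O(d\log^2T)$ for exp-concave losses, and their method gives $O(\log^2T)$ for strongly convex losses. For convex losses, Daniely et al. [5] introduce strong adaptivity, and Jun et al. [12] obtain $O(\sqrt{|I|\log T})$ on each interval $I$. Polynomially many base learners save one logarithm for curved losses [21]. Wang et al. [20] convert interval guarantees into near-optimal dynamic regret.

**Efficient Ensembles.** Lu and Hazan [13] use $O(\epsilon^{-1}\log\log T)$ base learners at the price of a factor $|I|^{\Theta(\epsilon)}$ in regret. Zhao et al. [22] reduce the number of projections per round to one, while still storing all base learners. These works also address running time, which we do not improve. For expert advice against an oblivious adversary, randomized learners can trade regret for sublinear memory [14]. Our guarantees hold on every sequence and for arbitrary finite-dimensional families.

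**Sufficient Statistics and Sliding Windows.** Static learners driven by a potential of an additive statistic come from [7, 18]. Our meta learner combines multi-rate Prod [8] with the idea of fixed share [11]. Sliding-window algorithms exploit the monotonicity of suffix sums, both for counts [6] and for positive semidefinite matrices [3]. In our setting the increments have no sign, and near-monotonicity comes from the learner's own regret guarantee. Our rounding uses Babai's nearest-plane procedure [1] and the $\ell$-position of a convex body [15].

## 3 Problem Formulation

Let $\mathcal X$ be a convex set and $\mathcal F$ a family of convex functions from $\mathcal X$ to $[0,1]$. In each round $t\in[T]$, the learner chooses $x_t\in\mathcal X$ and then observes an arbitrary $f_t\in\mathcal F$. Its regret on an interval $I\subseteq[T]$ is
$$\mathrm{Reg}_I=\sum_{t\in I}f_t(x_t)-\inf_{u\in\mathcal X}\sum_{t\in I}f_t(u).$$
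The horizon $T\ge4$ is known. We write $\log$ for the base-two logarithm, $(a)_+=\max\{a,0\}$, and $\log_+a=(\log a)_+$. The letter $C$ denotes absolute constants, and $\mathbb B$ is the Euclidean unit ball.

**Assumption 1 (Finite-dimensional losses).** *The family $\mathcal F$ and the constant functions lie in an $m$-dimensional vector space $V$ of bounded functions on $\mathcal X$.*

We fix a basis and identify $V$ with $\mathbb R^m$. **Inequalities between elements of $V$ are pointwise on $\mathcal X$**, not coordinatewise. Scalars are identified with constant functions.

**Assumption 2 (Static rate).** *The function $\rho:[T]\to[0,T]$ is nondecreasing. For each $n\le T$, some deterministic learner with unrestricted memory has regret at most $\rho(n)$ on every prefix of every loss sequence of length $n$.*

This assumption only names a rate, since $\rho(n)=n$ always qualifies. With $H=2\ln(T+1)$, the cost of aggregation is
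$$\mu(n)=\begin{cases}2\sqrt{nH}&\text{in general},\\ H/\alpha&\text{if every } f\in\mathcal F \text{ is } \alpha\text{-exp-concave, for a known }\alpha\in[1/T,1].\end{cases}$$
The standard ensemble has interval regret of order $\sum_{j:2^j\le|I|}(\rho(2^j)+\mu(2^j))$.

A learner *uses $b$ bits* if it has a state in $\{0,1\}^b$, its decision is a function of that state, and its next state is a function of that state and $f_t$. These functions may depend on $\mathcal X$, $\mathcal F$ and $T$, but not on the data. A *word* is $\lceil\log T\rceil$ bits.

## 4 Our Approach

We first express the base learners through credit functions. We then round these functions in their own geometry, and finally store them jointly.

### 4.1 An Ensemble of Credit Functions

Fix an integer $2\le B\le T$, and let $J=\lfloor\log_BT\rfloor$. Base learner $j\in\{0,\dots,J\}$ restarts every $B^j$ rounds, and we call these blocks its *epochs*. Its allowance is
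$$\Lambda_j=\rho(B^j)+\mu(B^j)+1.$$

The ensemble keeps a running sum $S\in V$ of slightly rounded versions of the functions $f_t-f_t(x_t)$. Base learner $j$ keeps a *checkpoint* $c^j\in V$. Its *credit* and *padded credit* are
$$W^j=S-c^j,\qquad Z^j=W^j+\Lambda_j.$$
Each epoch starts with $W^j=\Lambda_j$. Apart from rounding, $W^j(u)$ is the allowance minus the ensemble's regret to $u$ in the current epoch.

**(i) Base Learner.** A *potential for horizon $n$* is a sequence of functions $U_0,\dots,U_n:V\to\mathbb R$ with three properties.

- **(P1)** Each $U_k$ is convex and nonincreasing, and $U_k(W+r)=U_k(W)-r$ for scalars $r$.
- **(P2)** $W+U_k(W)\ge0$ for all $W$, and $U_k(0)\le\rho(n)$.
- **(P3)** For each $k\ge1$ and $W$, some $x\in\mathcal X$ satisfies $U_{k-1}(W+f-f(x))\le U_k(W)+1/T$ for all $f\in\mathcal F$.

Potentials exist under Assumption 2 (Lemma 4). With $k$ rounds left in its epoch, base learner $j$ proposes the decision $x^j$ that (P3) gives for $W^j$, using a potential for horizon $B^j$.

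**(ii) Meta Learner.** The meta learner keeps integer weights $q_j$, initially $1$, and plays
$$x=\frac{\sum_j\lambda_jq_jx^j}{\sum_j\lambda_jq_j}.\tag{1}$$
After observing $f$, it sets $r_j=f(x)-f(x^j)$ and updates
$$q_j\leftarrow\lceil q_j(1+\lambda_jr_j)\rceil,\qquad \lambda_j=\min\{1/2,\sqrt{H/B^j}\}.\tag{2}$$
In the exp-concave case, it instead uses $\lambda_j=\alpha$ and $q_j\leftarrow\lceil q_je^{\alpha r_j}\rceil$.

### 4.2 Rounding Checkpoints in Their Own Geometry

For $Z\in V$ with $Z\ge1$, define
$$K(Z)=\{v\in V:|v|\le Z\},\qquad \|v\|_Z=\sup_{u\in\mathcal X}\frac{|v(u)|}{Z(u)}.$$
The symmetric convex body $K(Z)$ is the unit ball of this norm. It permits large errors at comparators that are already far behind.

**Definition 1 (Frame).** Let $\kappa\ge1$. A *$\kappa$-frame at $Z$* is a lower-triangular $m\times m$ matrix $L$ with positive diagonal such that:

- **(F1)** $\mathbb E\|L\xi\|_Z\le1/4$ whenever $\xi$ has independent symmetric coordinates in $[-1,1]$;
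- **(F2)** $K(Z)$ is covered by at most $2^m$ translates of $\kappa\sqrt m\,L\mathbb B$.

Frames always exist with $\kappa=O(\log 2m)$ (Lemma 5). Fix a frame $L(Z)$ and a cover for each $Z$, and put
$$e_i(Z)=\lfloor\log L_{ii}(Z)\rfloor-1,\qquad \Phi(Z)=\sum_{i=1}^me_i(Z).$$
The integer $\Phi(Z)$ serves as the log-volume of $K(Z)$.

**Lemma 1 (Rounding).** *For all $p\in V$, $Z\ge1$ and $\varepsilon>0$, there is a point $c=\mathrm{Round}(p,Z,\varepsilon)$ such that $p\le c\le p+\varepsilon Z$ and $c_i\in\varepsilon2^{e_i(Z)}\mathbb Z$ for every $i$.*

Set $R=\lceil C_1\log(\kappa T)\rceil$, where $C_1$ is a sufficiently large absolute constant, and let $\varepsilon=1/(2R)$. A checkpoint is rounded when it is created, and again whenever the body of its padded credit has grown enough.

> **Algorithm 1: Refresh$(j)$**
>
> 1. Let $Z$ be the current value of $Z^j$, and record the exponents $e^j\leftarrow e(Z)$.
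> 2. Set $c^j\leftarrow\mathrm{Round}(c^j-2\varepsilon\Lambda_j,\ Z,\ \varepsilon)$.

> **Algorithm 2: Compressed Online Ensemble**
>
> Initialize $S=0$ and $q_0=\dots=q_J=1$. For $t=0,\dots,T-1$:
>
> 1. For each $j$ such that $B^j$ divides $t$, set $c^j\leftarrow S-\Lambda_j$ and call Refresh$(j)$.
> 2. For each $j$, while $\Phi(Z^j)\ge\sum_ie^j_i+m$, call Refresh$(j)$.
> 3. Store the state as in Section 4.3. This is the state carried between rounds.
> 4. Play $x_{t+1}$ by Eq. (1), observe $f_{t+1}$, and update the weights.
> 5. Set $S\leftarrow S+\mathrm{Round}(f_{t+1}-f_{t+1}(x_{t+1}),\ 1,\ 1/T)$.

By Lemma 1, a refresh replaces the credit $W$ by a credit $W'$ satisfying
$$(1-\varepsilon)W+\varepsilon\Lambda_j\ \le\ W'\ \le\ W+2\varepsilon\Lambda_j.\tag{3}$$

### 4.3 Joint Storage of the Ensemble

Two lemmas make joint storage possible. The first says that the credits are nested. Put
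$$A=16B(J+1),\qquad Z^{J+1}=M=3\Lambda_J+2T.$$

**Lemma 2 (Nesting).** *Whenever Step 3 is reached, every value $Z$ that $Z^j$ has taken during its current epoch satisfies $1\le Z\le AZ^{j+1}$. Here $0\le j\le J$, and $Z^{j+1}$ has its current value.*

The second bounds the cost of describing a rounded point inside a known body.

**Lemma 3 (Coding).** *Suppose a decoder knows $p\in V$, $Z\ge1$, $a\ge1$, and spacings $\delta_1,\dots,\delta_m>0$. Every $c\in\prod_i\delta_i\mathbb Z$ with $|c-p|\le aZ$ has a self-delimiting description of length*
$$O\Big(m\log(2\kappa)+\sum_i\log_+\frac{aL_{ii}(Z)}{\delta_i}\Big).$$

The state consists of $t$, the weights, $S$, the exponents, and the checkpoints in the order $c^J,\dots,c^0$. We encode $c^j$ by Lemma 3 with $p=S$, $Z=Z^{j+1}$ and $a=A$. Once the decoder has $c^j$, it knows $Z^j$ and can decode the next checkpoint. This encoding is lossless, so it does not affect the regret.

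**Remark 1.** The masks of [17] divide the coordinates among the base learners. Our scheme instead divides the precision of each coordinate. Rounding removes the low-order digits of $c^j$, and the next longer window predicts its high-order digits. Only the digits in between are stored, and their positions adapt to the data.

## 5 Theoretical Guarantees

We first state the general result. All proofs are in the appendices.

**Theorem 1 (Compression of Online Ensembles).** *Let the losses be convex and $[0,1]$-valued, and let Assumptions 1 and 2 hold. For every integer $2\le B\le T$, Algorithm 2 is a deterministic learner that guarantees, on every loss sequence and every interval $I\subseteq[T]$,*
$$\mathrm{Reg}_I\le1+4B\sum_{j:\,B^j\le|I|}\big(\rho(B^j)+\mu(B^j)+1\big).\tag{4}$$
*With $\kappa$-frames, the number of words it uses is*
$$O\Big(m+\frac{m\log(\kappa\log T)+\log T}{\log B}\Big).\tag{5}$$
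*One can always take $\kappa=O(\log 2m)$.*

Two choices of $B$ give the results announced in the introduction.

**Corollary 1.** *Under the conditions of Theorem 1, Eq. (4) is attainable:*

1. *for $B=2$, with $O(m\log\log(mT)+\log T)$ words;*
2. *for $B=\lceil\log^\gamma(mT)\rceil$ and any $\gamma\in(0,1]$, with $O(m/\gamma+\log T)$ words.*

If the second choice exceeds $T$, then Eq. (4) is trivial and a constant decision suffices.

Next, the term $m$ cannot be reduced in general. The following family has $m=d+2$.

**Proposition 1 (Memory Lower Bound).** *Let $\mathcal X=\mathbb B\subset\mathbb R^d$ and $\mathcal F=\{u\mapsto\|u-z\|^2/4:z\in\mathbb B\}$. A learner that uses $b$ bits and always has $\mathrm{Reg}_{[T]}\le\sqrt T$ must have $b\ge d(\log T-10)/4-1$. This holds even if it is told the round index for free.*

**Remark 2 (Scope).** Theorem 1 bounds the information carried between rounds. For an arbitrary family, evaluating the potential and the frames may take much more time and scratch space. Section 6 controls both for four standard problems.

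## 6 Applications

### 6.1 Explicit Algorithms

The table lists the four problems, with $d\ge2$. In the last two rows, the domain is closed and convex, contains the origin, and lies in $D\mathbb B\subset\mathbb R^d$. The losses are differentiable with gradient norms at most $G$, and $D$, $G$ and the curvature parameter are known.

| Problem | $m$ | Regret on every interval $I$ |
|---|---|---|
| $d$ experts, losses in $[0,1]$ | $d$ | $O\big(B\sqrt{\lvert I\rvert\log(dT)}\big)$ |
| Real $d\times d$ density matrices, losses $\langle F,\cdot\rangle$ with $0\preceq F\preceq \mathrm{Id}$ | $d(d+1)/2$ | $O\big(B\sqrt{\lvert I\rvert\log(dT)}\big)$ |
| $\lambda$-strongly convex losses | $d+2$ | $O\big(B(G^2/\lambda)\log^2T\big)$ |
| $\alpha$-exp-concave losses | $(d+1)(d+2)/2$ | $O\big(B(1/\alpha+GD)\,d\log^2T\big)$ |

We count operations in exact real arithmetic. The primitives include elementary functions, floors, uniform sampling, symmetric eigendecomposition, and one-dimensional convex minimization and root finding. The state between rounds is still a bit string.

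**Theorem 2 (Explicit Implementations).** *For each problem in the table and each integer $2\le B\le T$, the stated regret is attainable with the memory in Eq. (5) and $\kappa=O(1)$. In particular, $B=\lceil\log^\gamma T\rceil$ with $\gamma\in(0,1]$ requires $O(m/\gamma+\log T)$ words.*

*Each round uses $O(m)$ real registers and a constant number of copies of the state. Its expected operation count is polynomial in $d$ and $\log T$, and is $d\cdot\mathrm{polylog}(T)$ in the first and third rows. The last two rows need one gradient and one projection per round. Randomness is used only to find rounded points, and the regret and memory bounds hold surely.*

### 6.2 Further Consequences

**Linear Losses in Any Geometry.** Bounded linear losses on any convex set in $\mathbb R^d$ have $m\le d+1$. After rescaling, Theorem 1 therefore applies with the static rate of that geometry. This includes the inner-loop problem of [17], when its updates are restricted to a ball and its gradients are bounded.

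**Online Label Shift.** Fix a representation, and let $R^1,\dots,R^K$ be convex $[0,1]$-valued class-wise risks of the classifier. The risk under any label distribution is a mixture of these functions, as in [2]. If each round's loss uses the label frequencies of that round's batch, Theorem 1 applies with $m\le K+1$, whatever the size of the classifier.

## 7 Conclusion

For every finite-dimensional family of bounded convex losses, an online ensemble can be compressed to $O(m+\log T)$ words, at the cost of an arbitrarily small power of a logarithm in its interval regret. The ensemble's own guarantee nests its statistics, and this makes them jointly cheap to describe. Two questions remain open. We do not know whether this memory suffices for every family with only a constant loss in regret. We also do not know whether a similarly general reduction exists for running time.

## A Potentials and Frames

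### A.1 Existence

**Lemma 4.** *Under Assumptions 1 and 2, a potential exists for every horizon $n\le T$.*

*Proof.* Call $W$ *$k$-safe* if some deterministic strategy ensures
$$W+\sum_{s\le t}(f_s-f_s(x_s))\ge0$$
for all $0\le t\le k$ and all loss sequences. Define $U_k(W)=\inf\{r:W+r\text{ is }k\text{-safe}\}$. This value lies between $-\inf W$ and $k-\inf W$.

The set of $k$-safe functions is upward closed. It is also convex: we can run two strategies on the same losses and average their decisions, and the losses are convex. This gives (P1). Safe functions are nonnegative, and $\rho(n)$ is $k$-safe for $k\le n$, which gives (P2). For (P3), take the first decision of a strategy for the $k$-safe function $W+U_k(W)+1/T$. ∎

Let $g$ denote a standard Gaussian vector. For $\xi$ as in (F1), the contraction principle and Jensen's inequality give $\mathbb E\|L\xi\|_Z\le\sqrt{\pi/2}\,\mathbb E\|Lg\|_Z$. Hence (F1) follows from
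$$\mathbb E\|Lg\|_Z\le1/6.\tag{6}$$
Both Eq. (6) and (F2) depend on $L$ only through $LL^\top$. So if any surjective linear map $N$ satisfies them, the Cholesky factor of $NN^\top$ is a frame.

**Lemma 5.** *Every $Z\in V$ with $Z\ge1$ has a $\kappa$-frame with $\kappa=C\log(2m)$.*

*Proof.* Write $w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$. We use two classical results [15, Chapters 2, 3 and 5].

- *The $\ell$-position estimate of Lewis, Figiel, Tomczak-Jaegermann and Pisier.* For every norm on $\mathbb R^m$ with unit ball $K$, some invertible $N$ satisfies $\mathbb E\|Ng\|\cdot w(N^{-1}K)\le Cm\log(2m)$.
- *Sudakov's inequality.* A bounded set $K$ can be covered by at most $\exp(Cw(K)^2/r^2)$ Euclidean balls of radius $r$.

Apply the first result to $K(Z)$, and scale $N$ so that $\mathbb E\|Ng\|_Z=1/6$. Then $w(N^{-1}K(Z))\le Cm\log(2m)$. By the second result, at most $2^m$ balls of radius $C\sqrt m\log(2m)$ cover $N^{-1}K(Z)$. Thus $N$ satisfies Eq. (6) and (F2). ∎

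### A.2 Proof of Lemma 1

*Proof.* Let $L=L(Z)$ and $\delta_i=\varepsilon2^{e_i(Z)}$. Let $\Delta$ be the diagonal matrix with entries $2^{e_i(Z)+1}/L_{ii}\in(1/2,1]$. Then $N=(\varepsilon/2)L\Delta$ is lower triangular with diagonal entries $\delta_i$.

Let $Q=[-1/2,1/2)^m$. Solving coordinate by coordinate, every point of $\mathbb R^m$ has a unique representation $c+N\xi'$ with $c\in\prod_i\delta_i\mathbb Z$ and $\xi'\in Q$. Thus $NQ$ is a fundamental domain of this grid. Draw $\xi$ uniformly from $Q$, and write
$$p+\tfrac\varepsilon2Z+N\xi=c+N\xi'.$$
Translation preserves the uniform measure modulo the grid, so $\xi'$ is also uniform on $Q$.

Now $N\xi=(\varepsilon/4)L(2\Delta\xi)$. By (F1) and Markov's inequality, $|N\xi|\le\varepsilon Z/4$ with probability at least $3/4$. The same holds for $N\xi'$. With probability at least $1/2$ both bounds hold, and then $p\le c\le p+\varepsilon Z$. ∎

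For the deterministic learner of Theorem 1, we fix one such point for each input.

### A.3 Proof of Lemma 3

*Proof.* Let $L=L(Z)$. By (F2), we have $c=p+a(v+Lz)$, where $v$ is one of at most $2^m$ known centers and $\|z\|\le\kappa\sqrt m$. First describe $v$, using $m$ bits.

Suppose the decoder has recovered $c_1,\dots,c_{i-1}$. By triangularity it knows $z_1,\dots,z_{i-1}$, and therefore it knows
$$b_i=p_i+av_i+a\sum_{l<i}L_{il}z_l=c_i-aL_{ii}z_i.$$
To specify $c_i$, describe the integer $c_i/\delta_i-\lfloor b_i/\delta_i\rfloor$. Its absolute value is at most $1+aL_{ii}|z_i|/\delta_i$.

An integer $n$ has a self-delimiting code of length $O(\log(2+|n|))$. Coordinate $i$ therefore costs
$$O\big(1+\log(1+|z_i|)+\log_+(aL_{ii}/\delta_i)\big)$$
bits. Finally, Jensen's inequality gives $\sum_i\log(1+|z_i|)\le m\log(1+\kappa)$. ∎

### A.4 Comparing Frames

**Lemma 6.** *If $Z,Z'\ge1$ and $Z\le aZ'$ with $a\ge1$, then*
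$$\sum_i\big(e_i(Z)-e_i(Z')\big)_+\le Cm\log(2a\kappa).$$

*Proof.* The matrix $N=L(Z')^{-1}L(Z)$ is lower triangular, with $N_{ii}=L_{ii}(Z)/L_{ii}(Z')$. Let $\xi$ be uniform on $[-1,1]^m$. By (F1), with probability at least $3/4$ we have $L(Z)\xi\in K(Z)\subseteq aK(Z')$. On this event, (F2) places $N\xi$ in a fixed union of at most $2^m$ balls of radius $a\kappa\sqrt m$.

Tile $\mathbb R^m$ by axis-parallel unit cubes. The cubes that meet one such ball lie in a ball of radius $(a\kappa+1)\sqrt m$, whose volume is at most $(9a\kappa)^m$. So at most $(18a\kappa)^m$ cubes meet the union.

Conditioning successively on $\xi_1,\xi_2,\dots$ shows that $N\xi$ lies in any given cube with probability at most $\prod_i\min\{1,1/N_{ii}\}$. Therefore
$$\prod_i\max\{1,N_{ii}\}\le\tfrac43(18a\kappa)^m.$$
Take logarithms and use $e_i(Z)-e_i(Z')\le1+\log N_{ii}$. ∎

Since $M\le T^C$, applying Lemma 6 in both directions gives
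$$\sum_i|e_i(Z)-e_i(1)|\le C_2\,m\log(\kappa T)\qquad\text{whenever }1\le Z\le M,\tag{7}$$
where $C_2$ is an absolute constant that does not depend on $C_1$.

## B Proofs

Throughout, $S_t$ is the value of $S$ after round $t$. Each increment of $S$ lies between $-1$ and $2$, so $|S_t-S_s|\le2T$.

### B.1 Proof of Theorem 1: Regret

*Proof.* We bound the meta regret, show that the credits stay nonnegative, count the refreshes, and then pass to arbitrary intervals.

**(i) Meta Regret.** By convexity and Eq. (1), $\sum_j\lambda_jq_jr_j\le0$. In the exp-concave case, $\sum_jq_je^{\alpha r_j}\le\sum_jq_j$. In either case only the ceilings can increase the total weight, by at most $J+1$ per round. Hence $1\le q_j\le(J+1)(T+1)\le e^H$ at all times.

Consider an interval of length $n\le B^j$. In the exp-concave case, these bounds give $\alpha\sum r_j\le H$ over the interval. In the general case they give $\sum\ln(1+\lambda_jr_j)\le H$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain $\sum r_j\le H/\lambda_j+\lambda_jn$. This is at most $2\sqrt{B^jH}$ if $B^j\ge4H$. If $B^j<4H$, then $\sum r_j\le B^j\le2\sqrt{B^jH}$ directly. In all cases,
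$$\sum r_j\le\mu(B^j)\quad\text{on every interval of length at most }B^j.\tag{8}$$

**(ii) Credits Stay Nonnegative.** Fix an epoch of learner $j$, and write $\mu=\mu(B^j)$. With $k$ rounds left, define
$$\beta=U_k(W^j)+\mu+1.$$
By (P1) and (P2), $U_k(\Lambda_j)\le-\mu-1$ for every $k$. The quantity $\beta$ therefore evolves as follows.

- At the start of the epoch, $\beta\le0$.
- After a refresh, its new value is at most $(1-\varepsilon)\beta\le\max\{\beta,0\}$. This follows from the lower bound in Eq. (3) and from (P1).
- In a round, $W^j$ increases by at least $f-f(x)=f-f(x^j)-r_j$. By (P1) and (P3), $\beta$ increases by at most $r_j+1/T$.

By induction, $\beta$ is at most the largest sum of $r_j+1/T$ over a possibly empty suffix of the epoch's rounds so far. By Eq. (8), $\beta\le\mu+1$. Hence $U_k(W^j)\le0$, and (P2) gives
$$W^j\ge0,\qquad Z^j\ge\Lambda_j\ge1\tag{9}$$
after every operation. In particular, every call to Round is well defined.

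**(iii) Number of Refreshes.** Suppose the epoch began at time $s$, and at most $R$ refreshes have occurred in it by time $t$. Since $2\varepsilon R=1$, the upper bound in Eq. (3) gives
$$Z^j\le S_t-S_s+3\Lambda_j\le M.\tag{10}$$
So Eq. (7) applies to the exponents recorded by each of the first $R+1$ refreshes.

Every refresh after the first raises $\sum_ie_i^j$ by at least $m$. If $R+1$ refreshes occurred, we would have $Rm\le2C_2m\log(\kappa T)$. This is false when $C_1>2C_2$. Thus each epoch has at most $R$ refreshes, Step 2 terminates, and Eq. (10) always holds.

**(iv) Extend to Any Interval.** By Eqs. (9) and (10), the increment of $S$ over a complete epoch of learner $j$ is at least $-2\Lambda_j$.

Partition an interval $(a,b]$ into the maximal epochs that it contains. At level $j<J$, these epochs lie within the level-$(j+1)$ epochs of its two endpoints, so there are at most $2B$ of them. At level $J$ there are fewer than $B$. Therefore
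$$S_b-S_a\ge-4B\sum_{j:\,B^j\le b-a}\Lambda_j.\tag{11}$$
Step 5 ensures $S_b-S_a\le\sum_{a<t\le b}(f_t-f_t(x_t))+1$. Evaluating at each $u\in\mathcal X$ proves Eq. (4). ∎

### B.2 Proof of Lemma 2

*Proof.* The lower bound is Eq. (9). For $j=J$, the upper bound follows from Eq. (10).

Now let $j<J$ and $l=j+1$. Let $t$ be the current time, and let $s$ be the start of the current level-$l$ epoch. Put
$$\Gamma=4B(J+1)\Lambda_l,\qquad Y=S_t-S_s+3\Lambda_l.$$
By Eq. (11), the increment of $S$ over any subinterval of $(s,t]$ is at least $-\Gamma$.

We first compare $Y$ with the current value of $Z^l$. By Eq. (10), any value of $Z^l$ at a time $\tau\in[s,t]$ in this epoch is at most
$$Y-(S_t-S_\tau)\le Y+\Gamma.$$
So each refresh lowers $Z^l$ by at most $\varepsilon(Y+\Gamma)$. There are at most $R=1/(2\varepsilon)$ refreshes, and $Z^l$ starts at $2\Lambda_l$. Its current value therefore satisfies
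$$Z^l\ge Y-\Lambda_l-\tfrac12(Y+\Gamma).$$
Equivalently, $Y\le2Z^l+2\Lambda_l+\Gamma$.

The current level-$j$ epoch began at some time $s'\ge s$. Let $Z$ be a value of $Z^j$ in this epoch, taken at time $\tau\in[s',t]$. By Eq. (10),
$$Z\le S_\tau-S_{s'}+3\Lambda_j\le Y-(S_{s'}-S_s)-(S_t-S_\tau)\le Y+2\Gamma.$$
Combining the last two bounds with $Z^l\ge\Lambda_l$ gives
$$Z\le2Z^l+2\Lambda_l+3\Gamma\le\big(4+12B(J+1)\big)Z^l\le AZ^l.\qquad∎$$

### B.3 Proof of Theorem 1: Memory

*Proof.* We count the parts of the state at Step 3.

**(i) Scalars, Running Sum and Exponents.** The time and the weights take $O((J+1)\log T)$ bits.

The sum $S$ satisfies $|S|\le2T$ and lies on the grid with spacings $2^{e_i(1)}/T$. Lemma 3, with $p=0$, $Z=1$ and $a=2T$, describes it in $O(m\log(\kappa T))$ bits.

We store each $e^j$ through the integers $e^j_i-e_i(1)$. By Eq. (7) and Jensen's inequality, this takes $O(m\log\log(\kappa T))$ bits per level.

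**(ii) Checkpoints.** By Eq. (9) and Lemma 2, $|c^j-S|=W^j\le AZ^{j+1}$. The checkpoint $c^j$ lies on the grid with spacings $\varepsilon2^{e^j_i}$, and $L_{ii}(Z)<4\cdot2^{e_i(Z)}$. So Lemma 3 describes $c^j$ in
$$O\big(m\log(A\kappa/\varepsilon)+E_j\big)\ \text{bits},\qquad E_j=\sum_i\big(e_i(Z^{j+1})-e^j_i\big)_+.$$

Using $(a)_+=a+(-a)_+$, we can write
$$E_j=\Phi(Z^{j+1})-\sum_ie^j_i+\sum_i\big(e^j_i-e_i(Z^{j+1})\big)_+.$$
Step 2 guarantees $\sum_ie_i^j>\Phi(Z^j)-m$. Moreover, $e^j=e(Z)$ for some value $Z$ of $Z^j$ in its current epoch. Lemmas 2 and 6 then bound the last sum by $Cm\log(2A\kappa)$. Hence
$$E_j\le\Phi(Z^{j+1})-\Phi(Z^j)+Cm\log(2A\kappa).$$
Summing over $j$, the differences telescope. By Eq. (7), their total is $\Phi(M)-\Phi(Z^0)=O(m\log(\kappa T))$.

**(iii) Total.** We have $\log(A\kappa/\varepsilon)=O(\log B+\log(\kappa\log T))$. The whole state therefore takes
$$O\Big(m\log T+(J+1)\big(m\log B+m\log(\kappa\log T)+\log T\big)\Big)$$
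bits. Since $J+1\le2\log T/\log B$, dividing by the word length gives Eq. (5). Lemma 5 supplies the general bound on $\kappa$. ∎

### B.4 Proof of Proposition 1

*Proof.* Choose $r$ with $(2r)^{-d}=2^{b+1}$. By comparing volumes, a maximal $2r$-separated subset of $\mathbb B$ has at least $2^{b+1}$ points. Draw $z$ uniformly from this subset, and use the loss $\|u-z\|^2/4$ in every round.

In each round the learner has at most $2^b$ possible decisions. Each of them is at distance less than $r$ from at most one point of the subset. Hence $\|x_t-z\|\ge r$ with probability at least $1/2$. The expected regret is thus at least $Tr^2/8=T\,4^{-(b+1)/d}/32$. Requiring this to be at most $\sqrt T$ gives the claim. ∎

### B.5 Proof of Theorem 2

*Proof.* We reduce the curved losses to two quadratic families, give explicit potentials and frames, and then count operations.

**(i) Reduction to Quadratics.** Consider the following families on $\mathbb B\subset\mathbb R^d$:
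$$\mathcal F_1=\big\{\tfrac14\|u-z\|^2:z\in\mathbb B\big\},\qquad \mathcal F_2=\big\{\tfrac14(\langle z,u\rangle-b)^2:z\in\mathbb B,\ |b|\le1\big\}.$$
Both are $[0,1]$-valued and $\frac12$-exp-concave. For $\mathcal F_1$, let $V=\mathrm{span}(\|u\|^2,u_1,\dots,u_d,1)$. For $\mathcal F_2$, let $V$ consist of all polynomials of degree at most two.

We use the standard domain conversion and surrogates [4, 20]. Given an inner decision $y$, play its projection $x$ onto the domain. Let $\nabla$ be the gradient of the loss $F$ at $x$, let $\nu=y-x$, and set
$$h=\nabla+\frac{(-\langle\nabla,\nu\rangle)_+}{\|\nu\|^2}\,\nu,$$
with $h=\nabla$ if $\nu=0$. Then $\|h\|\le G$ and $\langle h,\nu\rangle\ge0$. Every feasible $u$ has $\langle\nu,x-u\rangle\ge0$, and hence $\langle\nabla,x-u\rangle\le\langle h,y-u\rangle$.

For $\lambda$-strongly convex $F$, put $z=x-h/\lambda$. Then
$$F(x)-F(u)\le\langle h,y-u\rangle-\tfrac\lambda2\|u-x\|^2\le\tfrac\lambda2\big(\|y-z\|^2-\|u-z\|^2\big).$$
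The domain has diameter at most $2G/\lambda$, so $u$ and $z$ lie in $(3G/\lambda)\mathbb B$. Run the inner learner on this ball, rescaled to $\mathbb B$. The interval regret is then at most $18G^2/\lambda$ times the interval regret for $\mathcal F_1$.

For $\alpha$-exp-concave $F$, run the inner learner on $D\mathbb B$ and put $\theta=\frac12\min\{\alpha,1/(8GD)\}$. By [9, Lemma 3],
$$F(x)-F(u)\le\sigma-\tfrac\theta2\sigma^2,\qquad \sigma=\langle\nabla,x-u\rangle.$$
The right side increases for $\sigma\le1/\theta$, so we may replace $\sigma$ by $\langle h,y-u\rangle\le2GD$. The result equals $(8/\theta)(f(y/D)-f(u/D))$, where $f\in\mathcal F_2$ has $z=\theta Dh/2$ and $b=(\theta\langle h,y\rangle-1)/2$.

**(ii) Potentials.** For density matrices, identify $V$ with the symmetric matrices, so that the order on $V$ is the semidefinite order. Experts are the diagonal case. Take the matrix exponential weights potential [19]
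$$U_k(W)=\eta^{-1}\ln\mathrm{tr}\,e^{-\eta W}+\eta k/2,\qquad\eta=\sqrt{2\ln(d)/n}.$$
It satisfies (P1) and (P2) with $\rho(n)=\sqrt{2n\ln d}$. For $x=e^{-\eta W}/\mathrm{tr}\,e^{-\eta W}$, the Golden–Thompson inequality gives
$$\ln\mathrm{tr}\,e^{-\eta(W+F)}\le\ln\mathrm{tr}\,e^{-\eta W}-\eta\langle x,F\rangle+\eta^2/2,$$
which implies (P3).

For the quadratic families, let $\psi(u)=1-\|u\|^2$. Write $P\succeq0$ if $P\in V$ is nonnegative on all of $\mathbb R^d$. The S-lemma [16] states that a quadratic $W$ is nonnegative on $\mathbb B$ if and only if $W-\tau\psi\succeq0$ for some $\tau\ge0$.

Let $u^\top Qu$ be the quadratic part of $P$, where $Q=a\,\mathrm{Id}$ for $\mathcal F_1$. For $Q\succ0$, define
$$\Psi_k(P)=-\min_{\mathbb R^d}P+\begin{cases}\ln\big(1+\frac k{4a}\big)&\text{for }\mathcal F_1,\\ \ln\det\big(\mathrm{Id}+\frac k4Q^{-1}\big)&\text{for }\mathcal F_2.\end{cases}$$
Otherwise let $\Psi_k(P)=\infty$. Set
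$$U_k(W)=\inf_{\tau\ge0}\Psi_k(W-\tau\psi).$$

The function $\Psi_k$ is convex and nonincreasing for $\succeq$, because $a\mapsto\ln(1+k/(4a))$ is convex and nonincreasing. Partial minimization and the S-lemma then give (P1). On $\mathbb B$ we have $W\ge W-\tau\psi\ge-\Psi_k(W-\tau\psi)$, which is the first part of (P2). Taking $\tau=1$ gives the second part, with $\rho(n)=1+\ln(1+n)$ for $\mathcal F_1$ and $\rho(n)=1+d\ln(1+n)$ for $\mathcal F_2$.

For (P3), let $k\ge1$. The objective in $\tau$ tends to infinity as $\tau\to\infty$, and also as the quadratic part becomes singular. So it has a minimizer $\tau\ge0$, where its right derivative is nonnegative. Let $x$ minimize $P=W-\tau\psi$ over $\mathbb R^d$. The right derivative equals $\psi(x)$ plus a negative term, so $x\in\mathbb B$.

For a loss $f$, put $s=1/(4a)$ for $\mathcal F_1$ and $s=z^\top Q^{-1}z/4$ for $\mathcal F_2$. Completing the square gives $\min(P+f)=\min P+f(x)/(1+s)$. Passing from $\Psi_k(P)$ to $\Psi_{k-1}(P+f-f(x))$ therefore raises the first term by
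$$f(x)\frac{s}{1+s}\le\ln(1+s).$$
The second term falls by at least $\ln(1+s)$. This is immediate for $\mathcal F_1$. For $\mathcal F_2$, it follows from $zz^\top\preceq\mathrm{Id}$ and $\det(Q+zz^\top/4)=(1+s)\det Q$. This proves (P3).

Substituting these rates into Eq. (4) gives the table. If one of them has $\rho(T)>T$, the corresponding table entry is trivial.

**(iii) Frames.** For experts, $L=\mathrm{diag}(Z)/4$ is a $4$-frame.

For the other problems, we first treat $K_0=\{v:-P\preceq v\preceq P\}$, where $P$ is positive definite. We construct a lower-triangular $L_0$ with positive diagonal such that
$$\mathbb E\|L_0g\|_{K_0}\le1/12,\qquad K_0\subseteq C\sqrt m\,L_0\mathbb B.\tag{12}$$
Below, $c_0>0$ is a small absolute constant.

*Symmetric $n\times n$ matrices.* This case covers density matrices ($n=d$) and general quadratics ($n=d+1$). Let $P=NN^\top$ be the Cholesky factorization. Let $\Xi$ be the symmetric matrix with lower-triangular entries $\xi$, and put
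$$L_0\xi=c_0\,N\Xi N^\top/\sqrt n.$$
Order the coordinates $(a,b)$ with $a\ge b$ lexicographically. Then $L_0$ is lower triangular, with diagonal entries $c_0N_{aa}N_{bb}/\sqrt n$. Also $\|L_0\xi\|_{K_0}=c_0\|\Xi\|_{\rm op}/\sqrt n$. The standard bound $\mathbb E\|\Xi\|_{\rm op}\le C\sqrt n$ for Gaussian entries gives the first part of Eq. (12). The bound $\|\xi\|\le\sqrt n\|\Xi\|_{\rm op}$ gives the second.

*Isotropic quadratics.* Write $P=a\|w\|^2+p$, where $w=u-\hat u$ and $a,p>0$. For $\xi=(\xi_0,\xi',\xi_{d+1})$, put
$$L_0\xi=c_0\Big(\xi_0\,a\|w\|^2+2\sqrt{ap/d}\,\langle\xi',w\rangle+\xi_{d+1}\,p\Big).$$
This map is lower triangular in the basis $(\|u\|^2,u_1,\dots,u_d,1)$. We have
$$\|L_0\xi\|_{K_0}\le c_0\big(|\xi_0|+\|\xi'\|/\sqrt d+|\xi_{d+1}|\big),$$
which gives the first part of Eq. (12). Conversely, suppose $\sigma_0a\|w\|^2+2\langle b,w\rangle+\sigma_1p\in K_0$. Setting $w=0$ and letting $\|w\|\to\infty$ gives $|\sigma_1|,|\sigma_0|\le1$. Taking the odd part in $w$ gives $\|b\|\le\sqrt{ap}$. This proves the second part.

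For density matrices we take $P=Z$ and $L=L_0$.

*Passing to the ball.* Let $Z\ge1$ on $\mathbb B$. The set of $\tau\ge0$ with $Z-\tau\psi\succeq0$ is a nonempty compact interval. Let $\tau_*$ be its midpoint, and let $P=Z-\tau_*\psi$. Reflecting about the midpoint shows that every decomposition $Z=P'+\tau'\psi$, with $P'\succeq0$ and $\tau'\ge0$, satisfies
$$P'\preceq2P,\qquad\tau'\le2\tau_*.\tag{13}$$
Apply the S-lemma to $Z-1$, and use $1=\frac12(1+\|u\|^2)+\frac12\psi$. Then Eq. (13) gives $P\succeq\frac14(1+\|u\|^2)$, so $P$ is positive definite.

Let $K_1=K_0+[-\tau_*,\tau_*]\psi$. Clearly $K_1\subseteq K(Z)$. Conversely, if $v\in K(Z)$, the S-lemma gives $Z\pm v=P_\pm+\tau_\pm\psi$. Applying Eq. (13) to the average of these two decompositions yields
$$v=\tfrac12(P_+-P_-)+\tfrac12(\tau_+-\tau_-)\psi\in2K_1.$$
By Eq. (12), the map $(\xi,\zeta)\mapsto L_0\xi+\zeta\tau_*\psi/12$ therefore satisfies Eq. (6). It also satisfies (F2), with one translate and $\kappa=O(1)$.

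The associated frame is $L_0L_1$, where $L_1$ is the Cholesky factor of $\mathrm{Id}+\omega\omega^\top$ and $\omega=L_0^{-1}\tau_*\psi/12$. With $t_i=1+\sum_{l\le i}\omega_l^2$, its entries are
$$(L_1)_{ii}=\sqrt{t_i/t_{i-1}},\qquad (L_1)_{li}=\frac{\omega_l\omega_i}{\sqrt{t_it_{i-1}}}\quad(l>i).$$

**(iv) Implementation.** Each frame above is represented by $O(m)$ numbers. Its cover in (F2) is a single ellipsoid centered at the origin. Multiplication and forward substitution use $O(m)$ registers. They take $O(m)$ operations for experts and for $\mathcal F_1$, and $O(m^2)$ operations otherwise. These are the linear operations that Lemmas 1 and 3 require.

To compute Round, repeat the trial in Appendix A.2 until it succeeds, which takes at most two trials in expectation. Success is checked coordinatewise, by eigenvalues, or by the one-dimensional search in the S-lemma. For $\mathcal F_1$, all the one-dimensional problems depend on only three scalars.

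Each round makes two passes from level $J$ down to level $0$. The first pass decodes the checkpoints and accumulates Eq. (1). The second decodes them again, updates them, and encodes each one relative to its updated parent. Only two adjacent levels need to be held in decoded form at a time. There are $J+1$ levels and at most $R$ refreshes per level, which gives the stated register and operation counts. ∎
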